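# Binary Coding With and Without Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for binary coding factor the Gaussian affinity matrix of a dataset over the reals and then round the result to bits. We determine what the restriction to bits must cost for long codes. Each point stores $k$ bits, a query estimates an affinity by a real linear combination of those bits, and we measure mean squared error on the worst pair of points.

Call a scheme *cancellation-free* if the contributions of different bits do not cancel on average. This covers uncorrelated bits, independent identically distributed bits, and weighted Hamming affinities with nonnegative weights. For $k\ge 10^{3d_0}$ we construct well-separated datasets in $\mathbb R^{d_0}$ on which every such scheme has error at least $(\pi^2/8-O(d_0^{-1/2}))/k$. A known data-independent scheme attains $\pi^2/(8k)$, so the constant is sharp. The proof uses a sharp, dimension-free inequality $\|f\|_1\le\frac{2\sqrt2}{\pi}\|f\|_2$ for nonconstant Laplace eigenfunctions on flat tori. With cancellation the barrier disappears: for any fixed doubling dimension, an offline scheme has error $(1+o(1))/k$ as $k\to\infty$. This matches real-valued codes on large separated datasets.

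## 1 Introduction

Short binary codewords are a standard way to search collections too large to keep in memory. A common recipe is to form the matrix $W$ of Gaussian affinities between datapoints, approximate its leading eigenvectors, and keep their signs [15, 16]. Ghashami and Abdullah [5] carry out this recipe in a stream, for data that has no near-duplicates and has bounded doubling dimension. Their analysis concerns the real-valued sketch and stops before signs are taken.

To see how far such an algorithm could be improved, one has to understand the bits themselves. We ask three questions:

1. How much less accurate are $k$ bits than $k$ real numbers?
2. Can codes learned from the data beat codes that ignore it, in the worst case?
3. Do the two assumptions on the data change the answers?

Coding methods are called *symmetric* if the query is binarized along with the database, and *asymmetric* if the query stays real [4, 7]. We work in the asymmetric model with linear estimators. It contains weighted Hamming affinity as a special case, so our lower bound applies to methods of both kinds.

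## 2 Background and Notation

The dataset is a set $S\subset\mathbb R^d$ of $n$ points. We measure distances in units of the kernel bandwidth, so the affinity is $w(x,q)=\exp(-\|x-q\|^2)$. The matrix $W\in\mathbb R^{n\times n}$ holds all affinities. For a matrix $A$, we write $A_{:,j}$ for its $j$-th column and $\|A\|_F$, $\|A\|_2$ for its Frobenius and spectral norms. The indicator vector of a set $G$ is $\mathbf 1_G$. For a function on a probability space, $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. Throughout,
$$\gamma=2\sqrt2/\pi,\qquad\text{so that}\qquad \gamma^{-2}=\pi^2/8\approx1.234 .$$

### 2.1 Related Works

In Spectral Hashing [15], Weiss, Torralba and Fergus ask for a code matrix $Y\in\{\pm1\}^{n\times k}$ with uncorrelated bits, $Y^TY=nI$. They relax the problem and threshold eigenfunctions of a weighted Laplacian. Their later work [16] fits $W$ by a weighted Hamming affinity $Y\Lambda Y^T$, with $\Lambda$ diagonal.

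The streaming algorithm SSBC of [5] starts from the same objective. Its stated guarantee is $\|W^2-\tilde W\|_2\le\varepsilon\|W\|_F^2$, for a real matrix $\tilde W$ built from the sketch. Under the assumptions of that paper the row sums of $W$ are polylogarithmic in $n$, while $\|W\|_F^2\ge n$. For large $n$ the zero matrix therefore meets the same bound. This is why we measure error pair by pair. Ghashami, Perry and Phillips [6] later obtained spectral error $\varepsilon n$ in a stream without these assumptions, again with real-valued output.

Another line of work quantizes the random Fourier features of Rahimi and Recht [13], as in Raginsky and Lazebnik [12]. The closest result to ours is by Schellekens and Jacques [14], who pair the sign of a random cosine with an unquantized cosine. Their estimator is unbiased, and its variance is at most $\pi^2/(8k)$. Li and Li [10] optimize the quantizer applied to the cosine, and show that one-bit stochastic rounding on both sides has variance $(4-w^2)/k$. These works fix the cosine feature in advance. For arbitrary encoders, the best previous lower bound we know is the standard trace and rank bound (see [1]), which gives the constant $1$.

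Zhang, Kannan, Cloninger and Saab [17] correlate bits deliberately, by noise shaping. They condense each block of bits into one coordinate, which divides the rank of the estimator by the block length. Our algorithm spends only $1+o(1)$ bits per coordinate.

Our eigenfunction inequality uses Bochner's formula and the quantity $f^2+\|\nabla f\|^2$, both familiar from the gradient estimates of Li and Yau [9]. One-dimensional waves are also extremal in Payne and Stakgold's bound on the mean-to-peak ratio of a convex membrane [11], and in a recent sharp Buser inequality [18]. We have not found the $L^1$ to $L^2$ bound in the literature.

### 2.2 Our Result

We prove three theorems, in the model of Section 3.1.

1. **A sharp lower bound (Theorem 3).** For $k\ge10^{3d_0}$, there are $c_0\sqrt{d_0}$-separated sets in $\mathbb R^{d_0}$ on which every cancellation-free scheme has error at least $(\pi^2/8-O(d_0^{-1/2}))/k$. Here $c_0>0$ is an absolute constant. The scheme may be biased, may see all the data, and may use unlimited time and memory. Within this class, learning cannot improve the worst-case constant of [14].
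2. **A limit on sign rounding (Theorem 2 and Corollary 1).** For a flat torus or a smooth positive log-concave density, no $\pm1$-valued function has squared correlation above $8/\pi^2$ with a nonconstant Laplace eigenfunction.
3. **A way around the lower bound (Theorem 1).** For fixed doubling dimension and $k\to\infty$, an offline scheme that uses cancellation has error $(1+o(1))/k$, uniformly in $n$ and $d$.

The separation in the first result is optimal up to a constant factor. At separation $\sqrt{d_0}$, independent bits already achieve error $(1+0.82^{d_0})/k$ (Lemma 1).

## 3 Setup and Algorithm

We first define the model and record three baselines. We then describe the algorithm that uses cancellation.

### 3.1 Model and Setup

A *$k$-bit scheme* for $S$ is a random pair $Y\in\{\pm1\}^{n\times k}$, $Z\in\mathbb R^{n\times k}$ with finite second moments. Its distribution may depend on $S$ in any way. Row $x$ of $Y$ is the codeword of $x$, and row $q$ of $Z$ is the query vector of $q$. The estimate is $\hat W=YZ^T$, and its error is
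$$\operatorname{err}=\max_{x,q\in S}\ \mathbb E\big(\hat W_{xq}-w(x,q)\big)^2 .$$

Expanding the square gives
$$\|YZ^T\|_F^2=n\|Z\|_F^2+\sum_{i\ne j}(Y^TY)_{ij}(Z^TZ)_{ij}.$$
The scheme is *cancellation-free* if the last sum has nonnegative expectation, that is,
$$\mathbb E\|YZ^T\|_F^2\ \ge\ n\,\mathbb E\|Z\|_F^2. \tag{1}$$
Each of the following conditions implies (1).

- The bits are uncorrelated, $Y^TY=nI$, and $Z$ is arbitrary.
- The columns of $Z$ are orthogonal, as scaled eigenvectors of $W$ are, and $Y$ is arbitrary.
- $Z=Y\Lambda$ with $\Lambda$ diagonal and nonnegative. Each term is then $\Lambda_{ii}\Lambda_{jj}(Y^TY)_{ij}^2$. The code $Y$ may come from SSBC or any other algorithm.
- The pairs $(Y_{:,j},Z_{:,j})$ are independent and identically distributed (i.i.d.). Each term then has expectation $\|\mathbb E\,Y_{:,1}Z_{:,1}^T\|_F^2$.

We use the two assumptions of [5] in the following form.

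1. **Sparsity.** $S$ is $\delta$-*separated* if distinct points are at distance at least $\delta$. In [5], $\delta=0.1/\log n$.
2. **Bounded doubling dimension.** $S$ has doubling dimension at most $d_0$, where $d_0\ge1$, if for all $0<t\le r$ every $t$-separated subset of $S$ in a ball of radius $r$ has at most $(3r/t)^{d_0}$ points. Subsets of $\mathbb R^{d_0}$ qualify, by comparing volumes.

**Lemma 1.**

*(a) Every random matrix $\hat W$ of rank at most $k$ has $\sqrt{\operatorname{err}}\ge(1-\sqrt k\,\|W\|_F/n)/(\sqrt k+1)$.*

*(b) Every $S$ has a cancellation-free scheme with error at most $\pi^2/(8k)$, namely that of [14].*

*(c) If $S$ is $\sqrt{d_0}$-separated and has doubling dimension at most $d_0$, it has a cancellation-free scheme with error at most $(1+0.82^{d_0})/k$.*

*Proof.* (a) Since $\operatorname{Tr}\hat W\le\sqrt k\|\hat W\|_F$, we have
$$n(1-\sqrt{\operatorname{err}})\le\mathbb E\operatorname{Tr}\hat W\le\sqrt k\,(\|W\|_F+n\sqrt{\operatorname{err}}).$$

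(b) Independently for each $j$, draw $\omega\sim N(0,2I)$ and a uniform phase $b$. Set $Y_{xj}=\operatorname{sign}\cos(\omega\cdot x+b)$ and $Z_{qj}=\frac{\pi}{2k}\cos(\omega\cdot q+b)$. Their product has mean $w(x,q)/k$ and second moment $\pi^2/(8k^2)$.

(c) Fill $Y$ with independent signs and set $Z=WY/k$. The columns are i.i.d., the estimate is unbiased, and its variance is at most $\|W_{:,q}\|^2/k$. Grouping points by their distance from $q$, in steps of $\sqrt{d_0}$, gives
$$\|W_{:,q}\|^2\le1+\sum_{i\ge1}\big(3(i+1)e^{-2i^2}\big)^{d_0}\le1+0.82^{d_0}.\qquad\square$$

Under the assumptions of [5], $\|W\|_F^2\le n\operatorname{polylog}n$. So by part (a), even real-valued codes have error at least $(1-o(1))/k$ when $k\to\infty$ and $n$ is large enough compared to $k$.

### 3.2 Subset Sum Coding Algorithm

The algorithm writes each feature vector as a sparse part plus a small remainder. It hashes the sparse part into almost $k$ coordinates, using a version of CountSketch [3], and stores the result exactly as a subset sum. The remainder is handled by signs of random projections, with a real query as in [4].

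> **Algorithm 1: Subset Sum Coding**
>
> **Input:** $S$ of doubling dimension at most $d_0$, accuracy $\eta\in(0,1/2)$, and a large code length $k$.
>
> 1. Take $\phi,\psi,s,M$ and the conflict graph from Lemma 2. Set $\ell=2Ms$ and $k'=\lceil\eta k\rceil$.
> 2. Take the largest $m$ for which $K=m^{4\ell}$ satisfies $K(1+8\ell/m)+1\le k-k'$. Let $(v_t)$ be the list from Lemma 3.
> 3. Visit the coordinates $i\in[n]$ in order. Give $i$ a uniformly random color in $[K]$ not used by an earlier neighbor, and an independent random sign $\varsigma_i$. Define $\Pi:\mathbb R^n\to\mathbb R^K$ by letting $(\Pi u)_c$ be the sum of $\varsigma_iu_i$ over all $i$ of color $c$.
> 4. Choose bits $y_t(x)\in\{\pm1\}$ with $M\Pi\psi(x)=\sum_t\frac{1+y_t(x)}2v_t$. Use query coefficients $z_t(q)=\langle v_t,\Pi\phi(q)\rangle/(2M)$. Add one constant bit $+1$ with coefficient $\sum_tz_t(q)$.
> 5. Append one coordinate to $\phi(x)-\psi(x)$ to get a vector $\rho(x)$ of norm exactly $\eta$. Append a zero to $\phi(q)$. For each of $k'$ independent standard Gaussian vectors $G$, add the bit $\operatorname{sign}\langle G,\rho(x)\rangle$ with coefficient $\sqrt{\pi/2}\,\eta\,\langle G,\phi(q)\rangle/k'$.
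> 6. Pad to $k$ bits, using zero coefficients.

The first lemma is the only place where the algorithm needs the doubling dimension.

**Lemma 2.** *For all $d_0$ and $\eta\in(0,1)$ there are integers $s,M$ such that every $S$ of doubling dimension at most $d_0$ admits vectors $\phi(x)\in\mathbb R^n$ and $\psi(x)\in\frac1M\mathbb Z^n$ with*
$$\langle\phi(x),\phi(q)\rangle=w(x,q),\qquad\|\phi(x)-\psi(x)\|\le\eta .$$
*Moreover the conflict graph, which joins two coordinates if both lie in the support of some $\psi(x)$, has maximum degree less than $s$.*

*Proof.* Let $t=\eta/5$. Let $\mathcal N$ be a maximal $t$-separated subset of $S$, and let $A$ be its affinity matrix. Take the $\phi(x)$ to be the rows of $W^{1/2}$. After an orthogonal transformation, the vectors $\phi(p)$ for $p\in\mathcal N$ are the rows of $A^{1/2}$ padded with zeros, since both families have Gram matrix $A$. Every $x$ is within distance $t$ of some $p(x)\in\mathcal N$, so $\|\phi(x)-\phi(p(x))\|\le\sqrt2\,t\le\eta/3$.

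For an integer $r\ge0$ put $B(r)=\sum_{i\ge r}(3(i+1)/t)^{d_0}e^{-i^2}$, which tends to $0$ as $r$ grows. Obtain $A'$ from $A$ by zeroing the entries of pairs at distance at least $r$. Bounding row sums gives $\|A\|_2,\|A'\|_2\le B(0)$ and $\|A-A'\|_2\le B(r)$.

Fix a polynomial $Q$, of degree at most $J$ with $J\ge1$, that is within $\eta/6$ of the square root on $[0,B(0)]$. Then fix $r\ge1$ so large that the norm bounds above force $\|Q(A)-Q(A')\|_2\le\eta/6$. Both choices depend only on $d_0$ and $\eta$.

Row $p$ of $Q(A')$ is within $\eta/3$ of $\phi(p)$, and is supported on points of $\mathcal N$ within distance $rJ$ of $p$. Coordinates that share a support are thus within distance $2rJ$, so $s=\lceil(6rJ/t)^{d_0}\rceil$ suffices. Let $\psi(x)$ be row $p(x)$ of $Q(A')$, rounded to multiples of $1/M$ with $M=\lceil3\sqrt s/\eta\rceil$. Rounding moves it by at most $\eta/3$. $\square$

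The second lemma stores a sparse integer vector with barely more than one bit per coordinate, while keeping the decoder linear.

**Lemma 3.** *Let $\ell\ge1$, $m\ge2$ and $K=m^{4\ell}$. There is a list of $K(1+8\ell/m)$ vectors in $\mathbb R^K$ such that every $v\in\mathbb Z^K$ with $\|v\|_1\le\ell$ is the sum of a sublist.*

*Proof.* Index the coordinates by the grid $[m]^{4\ell}$. The list contains all unit vectors $e_j$, and the two vectors $\pm\mathbf 1_\lambda$ for each of the $4\ell K/m$ axis-parallel lines $\lambda$. Group the axes into $2\ell$ ordered pairs.

Write $v$ as a sum of at most $\ell$ terms $\pm e_{j_a}$. We will assign a different pair of axes to each term. Let $I_a$ consist of the first axis of the pair if the term is negative, and of both axes if it is positive. Let $G_a$ be the set of grid points that differ from $j_a$ in exactly the axes $I_a$. Let $\lambda$ be the line through $j_a$ along the first axis, and $\lambda'(u)$ the line through $u$ along the second. In the negative and positive cases respectively,
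$$-e_{j_a}=\mathbf 1_{G_a}-\mathbf 1_\lambda,\qquad e_{j_a}=\mathbf 1_{G_a}+\mathbf 1_\lambda-\sum_{u\in\lambda\setminus\{j_a\}}\mathbf 1_{\lambda'(u)} .$$

No line is used twice, because different terms use different axes. It remains to make the sets $G_a$ disjoint. If $G_a$ meets $G_b$, then $j_a$ and $j_b$ differ in exactly the axes $I_a\cup I_b$, and this determines $I_b$ from $I_a$. So when we assign pairs in order, each earlier term excludes its own pair and at most one other. Since $2(\ell-1)<2\ell$, a pair is always available. $\square$

## 4 Error Analysis

We analyze the algorithm, then prove the eigenfunction inequality, and finally use it for the lower bound.

### 4.1 Error With Cancellation

**Theorem 1.** *For all $d_0$ and $\varepsilon>0$ there is $k_0$ such that, for every $k\ge k_0$, every dataset of doubling dimension at most $d_0$ has an unbiased $k$-bit scheme with error at most $(1+\varepsilon)/k$. The value $k_0$ does not depend on $n$ or $d$.*

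*Proof.* Run Algorithm 1. The vector $\psi(x)$ has at most $s$ nonzero entries and norm at most $1+\eta$. So $M\Pi\psi(x)$ is an integer vector of $\ell_1$ norm at most $\ell$, and Lemma 3 makes step 4 possible.

Write $\psi=\psi(x)$ and $\phi=\phi(q)$. The bits of step 4 contribute exactly $\langle\Pi\psi,\Pi\phi\rangle$. This has mean $\langle\psi,\phi\rangle$ and variance
$$\sum_{i\ne j}\Pr[i,j\text{ have the same color}]\,\big(\psi_i^2\phi_j^2+\psi_i\psi_j\phi_i\phi_j\big).$$
Each probability is at most $1/(K-s)$, and it is zero whenever $\psi_i\psi_j\ne0$. The variance is therefore at most $(1+\eta)^2/(K-s)$.

The bits of step 5 contribute an independent term with mean $\langle\phi(x)-\psi,\phi\rangle$ and variance at most $\pi\eta^2/(2k')$. Hence the estimate is unbiased, and
$$k\cdot\operatorname{err}\le(1+\eta)^2\frac{k}{K-s}+\frac{\pi\eta}2 .$$
As $k\to\infty$ with $d_0$ and $\eta$ fixed, $K/k\to1-\eta$. Choose $\eta$ small and then $k_0$ large. $\square$

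### 4.2 Error of Sign Rounding

Consider either a flat torus with its uniform probability measure, where we set $V=0$, or $\mathbb R^d$ with a probability density $e^{-V}$, where $V$ is smooth and convex. Put
$$\operatorname{div}X=\nabla\cdot X-\nabla V\cdot X,\qquad Lf=\operatorname{div}\nabla f .$$
Every compactly supported Lipschitz vector field satisfies $\mathbb E\operatorname{div}X=0$. We use the following standard identity [2].

**Bochner's Formula.** If $f$ is smooth and compactly supported, with Hessian $H$, then
$$\tfrac12L\|\nabla f\|^2=\|H\|_F^2+\nabla f\cdot\nabla Lf+\nabla f^T(\nabla^2V)\nabla f .$$
The last term is nonnegative. Integrating gives $\mathbb E\|H\|_F^2\le\|Lf\|_2^2$.

Fix such an $f$, and let $g=\|\nabla f\|$ and $h=f+Lf$. On the set where $g>0$, define
$$\nu=\nabla f/g,\qquad\zeta=\nabla g-(Lf)\nu,\qquad u=\zeta\cdot\nu .$$
Since $\nabla g=H\nu$, we have $|u|\le\|H\|_F+|Lf|$. Set $u=0$ where $g=0$.

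**Lemma 4.** *Let $a(f,g)$ and $b(f,g)$ be $C^1$ functions on the half-plane $g>0$, with $b\ge0$ and $b_g\ge0$. Subscripts denote partial derivatives. Wherever $g>0$,*
$$\begin{aligned}\operatorname{div}(a\nu+b\zeta)\ \ge\ &(ga_f-fa_g)+u\Big(a_g-\frac ag+gb_f-fb_g-\frac{fb}g\Big)\\&+b_gu^2+h\Big(a_g+ub_g+\frac{ub}g\Big).\end{aligned}$$

*Proof.* From the definitions, and since $Lf=h-f$,
$$\nu\cdot\nabla f=g,\qquad\nu\cdot\nabla g=u+h-f,\qquad\operatorname{div}\nu=-u/g,$$
$$\zeta\cdot\nabla f=gu,\qquad\zeta\cdot\nabla g=\|\zeta\|^2+uLf\ge u^2+(h-f)u .$$
We have $\frac12L(g^2)=gLg+\|\nabla g\|^2$ and $\|\nabla g\|\le\|H\|_F$. Bochner's formula therefore gives $Lg\ge\nu\cdot\nabla Lf$, and so
$$\operatorname{div}\zeta=Lg-\nu\cdot\nabla Lf-(Lf)\operatorname{div}\nu\ge(h-f)u/g .$$
Substitute these six relations into the product and chain rules. $\square$

We now choose $a$ so that the first bracket produces $|f|$, and $b$ so that the term linear in $u$ cancels.

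**Theorem 2.** *There is an absolute constant $C$ such that, in either setting above and in every dimension, every smooth compactly supported $f$ and every $\lambda>0$ satisfy*
$$\|f\|_1\le\frac{2\sqrt2}\pi\|f\|_2+C\,\|f+Lf/\lambda\|_2 .$$

*Proof.* Rescale space so that $\lambda=1$, and rescale $f$ so that $\|f\|_2^2=1/2$. We may assume $\|h\|_2\le1$, since otherwise the claim is trivial for $C\ge1$. We must show $\mathbb E|f|\le2/\pi+C\|h\|_2$.

*Angular functions.* Write $f=R\cos\vartheta$ and $g=R\sin\vartheta$ with $\vartheta\in[0,\pi]$. In these coordinates
$$g\partial_f-f\partial_g=-\partial_\vartheta,\qquad\partial_g=\sin\vartheta\,\partial_R+R^{-1}\cos\vartheta\,\partial_\vartheta .$$
Define
$$\alpha(\vartheta)=\int_0^\vartheta\Big(\frac2\pi-|\cos t|\Big)dt,\qquad\kappa=\alpha'\sin\vartheta-\alpha\cos\vartheta,\qquad\beta(\vartheta)=\frac1{\sin\vartheta}\int_0^\vartheta\kappa(t)\cos t\,dt .$$
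The reflection $\vartheta\mapsto\pi-\vartheta$ negates $\alpha$ and preserves $\kappa$ and $\beta$.

On $(0,\pi/2]$ we have $\kappa=\frac2\pi(\sin\vartheta-\vartheta\cos\vartheta)$, which is positive and increasing. There $\beta(\vartheta)$ is a weighted average of $\kappa$ over $[0,\vartheta]$. Hence $0<\beta\le\kappa$ on all of $(0,\pi)$, and
$$\beta'=(\kappa-\beta)\cot\vartheta,\qquad\beta'\cos\vartheta\ge0. \tag{2}$$
As $\vartheta\to0$ we have $\alpha=O(\vartheta)$, $\kappa=O(\vartheta^3)$ and $\beta\sim\vartheta^3/(6\pi)$. It follows that $\alpha/\sin\vartheta$, $\beta/\sin\vartheta$ and $\beta'$ are bounded, and that
$$C_1=\sup_{0<\vartheta<\pi}\frac{\alpha^2\sin\vartheta}{4\beta}<\infty .$$

*The vector field.* Fix $R_0\in(0,1)$ with $(C_1+1)R_0\le(1-R_0)^2/\pi$. Let $\chi(R)=1-\max(0,1-R/R_0)^2$, so that $0\le R\chi'\le\chi\le\min(1,2R/R_0)$. Put
$$a=\chi R\alpha,\qquad b=\chi\beta,\qquad X=a\nu+b\zeta .$$
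The first derivatives of $a$ and $b$, and the ratios $a/g$ and $b/g$, are bounded by absolute constants. The derivative of $\nu$ is $O(\|H\|_F/g)$. So $X$ has bounded derivatives where $g>0$, and it tends to $0$ as $g\to0$. Extended by zero, $X$ is Lipschitz and compactly supported.

*Its divergence.* Using (2), we compute
$$\begin{aligned}ga_f-fa_g&=\chi\,\big(|f|-\tfrac2\pi R\big),\\ a_g-a/g&=\chi\kappa\cot\vartheta+R\chi'\alpha\sin\vartheta,\\ gb_f-fb_g-fb/g&=-\chi\kappa\cot\vartheta,\\ b_g&\ge\chi'\beta\sin\vartheta\ge0 .\end{aligned}$$
Thus Lemma 4 applies, and its two middle terms sum to at least
$$\chi'\sin\vartheta\,(R\alpha u+\beta u^2)\ge-C_1R^2\chi'\ge-C_1R\,\mathbf 1_{R\le R_0}.$$
Removing the factor $\chi$ from its first term costs at most $R\,\mathbf 1_{R\le R_0}$. By the choice of $R_0$, the two losses total at most $(1-R)^2/\pi$. Since $2R+(1-R)^2=1+R^2$, we obtain
$$\operatorname{div}X\ge|f|-\frac{1+R^2}\pi-C_2|h|(1+|u|) \tag{3}$$
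wherever $g>0$, for an absolute constant $C_2\ge1$.

The derivative of a Lipschitz map vanishes almost everywhere on its zero set. So almost everywhere on $\{g=0\}$ we have $\operatorname{div}X=0$ and $H=0$, hence $h=f$. Therefore (3) holds there too.

*Integration.* We have $\mathbb ER^2=2\,\mathbb Ef^2-\mathbb E[fh]\le1+\|h\|_2$ and $\|u\|_2\le2\|Lf\|_2\le4$. Taking expectations in (3) gives
$$\mathbb E|f|\le\frac2\pi+\Big(\frac1\pi+5C_2\Big)\|h\|_2 .\qquad\square$$

Smooth compactly supported functions are dense in the domain of $L$ for the graph norm [2, Section 3.2]. The theorem therefore extends to eigenfunctions.

**Corollary 1.** *In either setting, let $f\in L^2$ be an eigenfunction with $Lf=-\lambda f$ and $\lambda>0$. Then every $\pm1$-valued function $y$ satisfies $(\mathbb E[yf])^2\le\frac8{\pi^2}\,\mathbb Ef^2$.*

Equality holds for a cosine on a torus and its sign. These are the bits that Spectral Hashing uses for data uniform on a box.

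### 4.3 Error Without Cancellation

Let $D$ be large and put $\tau=D^{-1/2}$. Embed the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$ in $\mathbb R^{2D}$ by $p\mapsto(\cos p_i,\sin p_i)_{i\le D}$. The affinity of two embedded points is
$$w(p,q)=\exp\Big(\sum_i\big(2\cos(p_i-q_i)-2\big)\Big)=\mathbb E_\xi\,e^{-\mathrm i\,\xi\cdot(p-q)},$$
where the coordinates of $\xi\in\mathbb Z^D$ are independent, each a difference of two independent Poisson variables of mean $1$. Since $\mathbb E\xi_i^2=2$ and $\mathbb E\xi_i^4=14$, the variable $t(\xi)=\|\xi\|^2/(2D)$ has mean $1$ and variance $2.5\tau^2$.

Let $\Omega=\{\xi\in\mathbb Z^D:t(\xi)\le2\}$. Its size $N$ satisfies
$$N\le e^{4D}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^D\le100^D .$$
Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies in $\Omega$. For a finite set $P\subset\mathbb T$, write $\|\cdot\|_{P,1}$ and $\|\cdot\|_{P,2}$ for the norms under the uniform distribution on $P$. We pass from $\mathbb T$ to a separated finite set using the following tool [8].

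**Symmetrization and Contraction.** For i.i.d. points $p_1,\dots,p_{n_0}$, independent random signs $\varsigma_i$, and a separable class of uniformly bounded functions $f$,
$$\mathbb E\sup_f\Big(\frac1{n_0}\sum_i|f(p_i)|-\|f\|_1\Big)\le2\,\mathbb E\sup_f\frac1{n_0}\sum_i\varsigma_if(p_i).$$

**Lemma 5.** *There is an absolute constant $c>0$ such that, for all large $D$, some set $P\subset\mathbb T$ of $n_0=10^{5D}$ points is $c\sqrt D$-separated in $\mathbb R^{2D}$ and satisfies, for all $f\in\mathcal V$,*
$$\|f\|_{P,2}\le(1+\tau)\|f\|_2,\qquad\|f\|_{P,1}\le\|f\|_1+\tau\|f\|_2 .$$

*Proof.* Choose the points independently and uniformly. By Markov's inequality, a given pair is within distance $c\sqrt D$ with probability at most $\big(e\,\mathbb E\,e^{-(2-2\cos\theta)/c^2}\big)^D$, where $\theta$ is a uniform angle. For small enough $c$ this is at most $10^{-11D}$. So separation fails with probability at most $10^{-D}$.

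The empirical Gram matrix $\Gamma$ of the characters in $\Omega$ has $\mathbb E\|\Gamma-I\|_F^2\le N^2/n_0\le10^{-D}$. The first inequality holds whenever $\|\Gamma-I\|_F\le\tau$.

For the second, apply the tool above to the unit ball of $\mathcal V$. The right side is at most $2\sqrt{N/n_0}$ by Cauchy–Schwarz, and the supremum on the left is nonnegative. By Markov's inequality, all three properties hold with probability tending to $1$. $\square$

The next lemma gives a linear test on which $W$ scores almost $1$, while a single bit with a query of unit norm scores at most about $\gamma$.

**Lemma 6.** *There is a real matrix $T$ indexed by $P\times P$ such that*

*(a) $\sum_{p,q}T_{pq}\,w(p,q)\ge1-2.5\tau$;*

*(b) $\sum_{p,q}|T_{pq}|\le N$;*

*(c) $y^TTz\le(\gamma+O(\tau))\,\|z\|_{P,2}$ for all $y\in\{\pm1\}^P$ and $z\in\mathbb R^P$.*

*Proof.* Let $\mu(\xi)=\big(1+(t(\xi)-1)^2/\tau\big)^{-1/2}$ on $\Omega$, and $\mu=0$ elsewhere. Define
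$$T_{pq}=\frac1{n_0^2}\sum_{\xi\in\Omega}\mu(\xi)\,e^{\mathrm i\,\xi\cdot(p-q)} .$$
This is real because $\mu$ is even. Part (b) holds because $0\le\mu\le1$.

For (a), expand the affinity and keep only the term $\xi'=\xi$:
$$\sum_{p,q}T_{pq}\,w(p,q)=\mathbb E_\xi\sum_{\xi'}\mu(\xi')\Big|\frac1{n_0}\sum_pe^{\mathrm i(\xi'-\xi)\cdot p}\Big|^2\ge\mathbb E_\xi\,\mu(\xi).$$
Everywhere $\mu\ge1-(t-1)^2/\tau$, so the right side is at least $1-2.5\tau$.

For (c), put $\hat z(\xi)=n_0^{-1}\sum_qz_qe^{-\mathrm i\,\xi\cdot q}$. Let $F,f\in\mathcal V$ have Fourier coefficients $\hat z$ and $\mu\hat z$ on $\Omega$, respectively. By Lemma 5,
$$\|F\|_2^2=\frac1{n_0}\sum_qz_qF(q)\le(1+\tau)\|z\|_{P,2}\|F\|_2,$$
so $\|F\|_2\le(1+\tau)\|z\|_{P,2}$.

The function $h=f+\Delta f/(2D)$ has coefficients $(1-t)\mu\hat z$. Our choice of $\mu$ gives $\|f\|_2^2+\|h\|_2^2/\tau=\|F\|_2^2$. Theorem 2 and Cauchy–Schwarz now yield
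$$\|f\|_1\le\gamma\|f\|_2+C\|h\|_2\le\sqrt{\gamma^2+C^2\tau}\;\|F\|_2 .$$
Finally,
$$y^TTz=\frac1{n_0}\sum_py_pf(p)\le\|f\|_{P,1}\le\|f\|_1+\tau\|F\|_2 .$$
Combining the three bounds proves (c). $\square$

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. For all integers $d_0\ge1$ and $k\ge10^{3d_0}$, there are arbitrarily large $c_0\sqrt{d_0}$-separated sets $S\subset\mathbb R^{d_0}$ on which every cancellation-free $k$-bit scheme has*
$$\operatorname{err}\ge\Big(\frac{\pi^2}8-\frac{C_0}{\sqrt{d_0}}\Big)\frac1k .$$

*Proof.* By increasing $C_0$ we may assume that $d_0$ is large. Let $D=\lfloor d_0/2\rfloor$ and take any integer $r\ge kD$. Let $S$ consist of $r$ translates of the embedded set $P$. Place them far enough apart that $S$ is still $c\sqrt D$-separated and all affinities between different translates are at most $1/r$. Then $\|W\|_F^2/n^2\le2/r$.

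Consider a cancellation-free scheme, and let $\mathcal E=\mathbb E\|Z\|_F^2/n$. We may assume $\operatorname{err}\le2/k$, so every entry of $\mathbb E\hat W$ is within $\sqrt{2/k}$ of the corresponding entry of $W$.

Take the entrywise inner product of $T$ with the block of $\mathbb E\hat W$ belonging to each translate, and average over translates. By Lemma 6(a) and (b), the result is at least
$$1-2.5\tau-N\sqrt{2/k}=1-O(\tau).$$
On the other hand, $\hat W=\sum_jY_{:,j}Z_{:,j}^T$. Apply Lemma 6(c) to each bit and each translate, and then Cauchy–Schwarz. The same average is at most $(\gamma+O(\tau))\sqrt{k\mathcal E}$. Hence
$$\sqrt{k\mathcal E}\ge1/\gamma-O(\tau).$$

By (1) and the triangle inequality,
$$\sqrt{\mathcal E}\le\frac1n\big(\mathbb E\|\hat W\|_F^2\big)^{1/2}\le\sqrt{\operatorname{err}}+\sqrt{2/r}.$$
Since $r\ge kD$, we conclude that $\sqrt{k\cdot\operatorname{err}}\ge1/\gamma-O(\tau)$. Squaring gives the theorem. $\square$

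For large $n$, these datasets satisfy both assumptions of [5]. Taking $d_0=\lfloor\frac13\log_{10}k\rfloor$ and using Lemma 1(b), the optimal error of cancellation-free schemes on the worst dataset is
$$\Big(\frac{\pi^2}8-O\big((\log k)^{-1/2}\big)\Big)\frac1k .$$

Informally, in high dimension the Gaussian kernel is built from waves of almost one wavelength, and a bit can place only an $8/\pi^2$ fraction of its energy at one wavelength. The rest acts as noise between unrelated points unless other bits cancel it. Algorithm 1 arranges that cancellation.

Three limits remain. The constant $\pi^2/8$ is sharp for the cancellation-free class as a whole and for i.i.d. bits, but we do not claim it is attained in the other subclasses of Section 3.1. Algorithm 1 is offline and its threshold $k_0$ is very large, so it is an existence result. We also do not know whether cancellation can reach $(1+o(1))/k$ without a bound on the doubling dimension.
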